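# Recovering the Whole Lorenz Curve from Truncated Data Generated by a Persistent Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent left truncated data carry no information about the part of a distribution that lies below all truncation values, and then they do not determine its Lorenz curve. We show that serial dependence can remove this obstruction. Let the untruncated data be a stationary autoregression of finite order with nondegenerate integrable innovations, whose impulse responses are positive and decay regularly at a geometric rate. The order, the coefficients, the innovation law and the law of the i.i.d. truncation variables are unknown, and the dates of the recorded values are lost. We prove that the recorded sequence determines the law of the untruncated process as soon as the recording probability is positive. In particular, an arbitrarily small upper fraction of the values suffices. Under a moment of order greater than one, the whole Lorenz curve has a strongly uniformly consistent estimator. For nonnegative unbounded data with finite variance, and known bounds on the order and the truncation variables, an explicit estimator converges almost surely at the rate $\sqrt{\log\log n/n}$. Identification fails for finite moving averages.

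**Keywords:** Autoregression; Identifiability; Lorenz curve; Strong consistency; Truncated data

## Introduction

The *Lorenz curve* of an income distribution with quantile function $Q$ and finite positive mean is

$$L(u)=\frac{\int_0^uQ(s)\,ds}{\int_0^1Q(s)\,ds},\qquad 0\le u\le 1$$

(Gastwirth [8]), and its Gini index is $1-2\int_0^1L(u)\,du$. Both depend on the entire distribution. For complete samples, the limit theory goes back to Goldie [9]. Csörgő and Yu [5] treated mixing sequences, and exact convergence conditions for independent data appear in [23].

Under *left truncation*, a value $X_t$ with distribution function $F$ is recorded, together with an independent threshold $T_t$ with distribution function $G$, only if $T_t\le X_t$. Write $a_H$ and $b_H$ for the endpoints of the support of a distribution function $H$. For independent data, $F$ can be recovered only if $a_G\le a_F$ (Woodroofe [21]). The asymptotic theory of the product-limit estimator is built on this condition; see Stute and Wang [19], and Tse [20] for Lorenz curves. Work on dependent data retains it [2, 15]. In particular, Bolbolian Ghalibaf, Fakoor and Azarnoosh [2] assume it in their study of a trimmed Lorenz curve under strong mixing.

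The condition excludes the most familiar truncation of incomes, a fixed filing threshold. Mixing alone cannot replace it, since the values below such a threshold can be transformed without affecting the data. We prove that it can be dropped altogether for persistent autoregressions, with no parametric assumption on the innovations. For these processes, the order in which high values follow one another determines the distribution of the values that are never seen.

The work on censored autoregressions known to us has the dates available, and either assumes Gaussian errors [22] or aims at the coefficients [11]. Our result is closer to a theorem of Kwaśnicki [12], which followed partial results of Chaumont and Doney [4]: the step law of a random walk that can move upward is determined by the restrictions of all its convolution powers to the positive half-line. There the time index is known, and the proof is different.

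When $b_F=\infty$, we use the econometric idea of identification at infinity [3]: after a very high value, nothing is truncated for a while. When $b_F<\infty$, there may be innovations that always send the process below the threshold, for an unknown length of time. We then recover a potential kernel from the data and take its limit at the upper endpoint. This limit is a Dirichlet series whose coefficients determine the innovation law. The series is a discrete relative of the autoregressive martingales of Novikov and Kordzakhia [14].

We now describe the model. Let $A(z)=1-\rho_1z-\dots-\rho_pz^p$ and $1/A(z)=\sum_{j\ge0}\psi_jz^j$. The untruncated sequence is

$$X_t=\sum_{j=1}^p\rho_jX_{t-j}+\varepsilon_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad t\in\mathbb Z. \tag{1.1}$$

Income is $g(X_t)$ for a known continuous function $g\ge0$. Thus $g(x)=e^x$ if (1.1) describes log income, and $g(x)=\max(x,0)$ if it describes income itself.

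**Definition 1.** The *recorded sequence* consists of the pairs $(X_t,T_t)$, $t\ge1$, with $T_t\le X_t$, listed in their original order and without their indices $t$.

Our assumptions are the following.

**A1.** The $\varepsilon_t$ are i.i.d., with a nondegenerate law $\nu$ and $E|\varepsilon_0|<\infty$.

**A2.** $\psi_j>0$ for all $j$, and $\psi_{j+1}/\psi_j=\lambda+O(1/j)$ for some $\lambda\in(0,1)$.

**A3.** The $T_t$ are i.i.d. and independent of $(X_t)$, and $\gamma=P(T_0\le X_0)>0$.

We call an autoregression satisfying A2 *persistent*. By partial fractions, A2 holds if $\rho_1>0$, all $\rho_j\ge0$ and $\sum\rho_j<1$. It also holds if $A$ is nonconstant and all its zeros are real and larger than one. Put $\kappa=\inf_j\psi_{j+1}/\psi_j\in(0,1)$. Under A2 there are $C<\infty$ and $\omega\in(0,1)$ such that

$$\kappa^n\psi_j\le\psi_{j+n}\le C\omega^n\psi_j,\qquad j,n\ge0. \tag{1.2}$$

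Two standard facts will be used repeatedly. First, a convergent series of nonzero multiples of i.i.d. nondegenerate variables has no atoms, by the Kolmogorov–Rogozin inequality [17]. Hence $F$ is continuous.

Second, let $B$ be an event of positive probability, and let $0=\tau_0<\tau_1<\cdots$ be its successive times of occurrence under $P(\cdot\mid B)$. The process seen from these times is stationary and ergodic. For a stationary sequence $\xi_t\ge0$, Kac's formula [16] gives

$$E\Big[\sum_{t=1}^{\tau_N}\xi_t\,\Big|\,B\Big]=\frac{N\,E\xi_0}{P(B)}. \tag{1.3}$$

The law of the sequence collected from time 1 onward is absolutely continuous with respect to that of this stationary version, because its first date takes only countably many values. Almost sure statements therefore pass from the stationary version to the data, and the block frequencies of the data determine the stationary law.

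For $c<b_F$, let $Z=(Z_k)_{k\in\mathbb Z}$ be the stationary sequence of successive values $X_t\ge c$. For $0<q\le1$, let $Z^{(q)}$ be obtained by keeping $Z_0$ and keeping each other term independently with probability $q$. If $G(c)>0$, selecting the recorded pairs with $T\le c\le X$ produces $Z^{(G(c))}$.

## Results

Our main result is the following identification theorem. The order $p$ is not assumed known.

**Theorem 1.**

(i) Fix $c\in\mathbb R$. Among all models satisfying A1, A2 and $F(c)<1$, and all $q\in(0,1]$, the law of $Z^{(q)}$ determines $(A,\nu,q)$.

(ii) Among all models satisfying A1–A3, the law of the recorded sequence determines $A$, $\nu$, $\gamma$ and the restriction of $G$ to $(-\infty,b_F)$. It therefore determines $F$ and, if $0<Eg(X_0)<\infty$, the Lorenz curve on $[0,1]$ and the Gini index.

**Proof.** See the Appendix. □

Changing the signs of $X_t$ and $T_t$ gives the same theorem for right truncation. For example, a nonnegative persistent autoregression that is recorded only below a cap determines its own upper tail. This is the harder case of the proof.

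Dependence of finite range is not enough.

**Proposition 1.** Let $X_t=\sum_{j=0}^m\psi_j\varepsilon_{t-j}$ with $m<\infty$ and all $\psi_j>0$. There are a constant threshold with $\gamma>0$ and two innovation densities on $[0,1]$ that give the same recorded sequence, dates included, but different Lorenz curves.

**Proof.** Take $T_t=c=\sum_j\psi_j-\frac12\min_j\psi_j$ and let $\varepsilon_t$ be uniform. Put $\tilde\varepsilon_t=\varepsilon_t$ if $\varepsilon_t\ge1/2$, and $\tilde\varepsilon_t=\varepsilon_t/2$ otherwise. In either model, a value reaches $c$ only if all its innovations are at least $1/2$. So the records coincide, and the two quantile functions agree near 1. The means differ, and hence so do the slopes of the Lorenz curves near 1. □

We next show that one estimator is consistent over the whole class. The construction follows the compactness method of Le Cam and Schwartz [13].

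**Theorem 2.** For each $g$ there are estimators $\hat L_n$, depending only on the first $n$ recorded pairs, such that

$$\sup_{0\le u\le1}|\hat L_n(u)-L(u)|\to0\quad\text{a.s.}$$

in every model that satisfies A1–A3 and $0<Eg(X_0)^s<\infty$ for some $s>1$.

**Proof.** Enumerate the rationals, and take the first one that lies strictly between the coordinates of the first recorded pair. Almost surely this number $c$ satisfies $G(c)>0$ and $F(c)<1$. It thus suffices to construct, for each fixed $c$, an estimator that is consistent when these inequalities hold. We use only $Z^{(q)}$, with $q=G(c)$.

Write $\theta=(A,\nu,q)$, and let $\mathbb P_\theta$ be the law of $Z^{(q)}$. For $M\ge2$, let $\Theta_M$ be defined by the following conditions:

- $p\le M$, and for some $\lambda\in[1/M,1-1/M]$ and all $j$, we have $\psi_{j+1}\ge\psi_j/M$ and $|\psi_{j+1}-\lambda\psi_j|\le M\psi_j/(j+1)$;
- $E|\varepsilon_0|$ and $Eg(X_0)^{1+1/M}$ are at most $M$;
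- $E\min(1,|\varepsilon_0-\varepsilon_1|)$, $P(X_0\ge c)$, $q$ and $Eg(X_0)$ are at least $1/M$.

These sets increase, and their union contains the true parameter. Give $\nu$ the weak topology.

Every sequence in $\Theta_M$ has a subsequence along which $A$, $\lambda$, $\nu$ and $q$ converge, and the limit satisfies A1 and A2. The $\psi_j$ decay geometrically, uniformly on $\Theta_M$. Under the quantile coupling of the innovations, each $X_t$ therefore converges in probability along the subsequence. Since the limiting $F$ is continuous, the selection indicators can be coupled to converge in probability too. The variables $g(X_0)$ are uniformly integrable. With Fatou's lemma, this shows that $\Theta_M$ is compact. It also shows that $\mathbb P_\theta$ (weakly) and the Lorenz curve (uniformly) are continuous on $\Theta_M$.

Choose a separating sequence of continuous functions $f_l$, each bounded by 1 and depending on finitely many consecutive coordinates. Put

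$$\Delta(\mathbb P,\mathbb P')=\sum_{l\ge1}2^{-l}|\mathbb Pf_l-\mathbb P'f_l|.$$

Let $\hat{\mathbb P}_nf_l$ be the average of $f_l$ over the windows contained in the first $n$ terms, or zero if there are none.

The $L^1$ error of an average over $2^i$ consecutive windows is continuous in $\theta$. It is nonincreasing in $i$ by stationarity, and tends to zero by ergodicity. By Dini's theorem it tends to zero uniformly on $\Theta_M$. Hence there are deterministic $n_2<n_3<\cdots$ with

$$\sup_{\theta\in\Theta_j}\mathbb P_\theta\{\Delta(\hat{\mathbb P}_{n_j},\mathbb P_\theta)>1/j\}\le2^{-j}. \tag{2.1}$$

Fix a countable dense subset of each $\Theta_M$. Once $n_j$ terms are available, take the least $M\le j$ whose subset contains a $\theta$ with $\Delta(\hat{\mathbb P}_{n_j},\mathbb P_\theta)<2/j$. Let $\hat\theta_j$ be the first such $\theta$, with an arbitrary default if there is none.

Suppose that the true parameter is $\theta_0\in\Theta_{M_0}$. By (2.1) and the Borel–Cantelli lemma, almost surely $\hat\theta_j\in\Theta_{M_0}$ and $\Delta(\mathbb P_{\hat\theta_j},\mathbb P_{\theta_0})\le3/j$ for large $j$. The map $\theta\mapsto\mathbb P_\theta$ is injective by Theorem 1(i), so compactness gives $\hat\theta_j\to\theta_0$. Let $\hat L_n$ be the Lorenz curve of the latest available $\hat\theta_j$. □

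Theorem 2 gives no rate, and its estimator is not meant for computation. For nonnegative unbounded incomes there is a simple alternative.

Suppose that $T_t\le c$ for a known $c>0$, and that $p$ is a known upper bound on the order. Let $Z_1,\dots,Z_n$ be the first $n$ recorded values that are at least $c$. Using the minimum ratio familiar from nonnegative autoregression [1], put

$$\hat\kappa_n=\min_{k<n}\frac{Z_{k+1}}{Z_k},\qquad h_n=\big\lceil c\,(2/\hat\kappa_n)^p\big\rceil,\qquad I_n=\{k\le n-p:Z_k\ge h_n\}.$$

Regress $Z_{k+p}$ on $1,Z_{k+p-1},\dots,Z_k$ over $k\in I_n$ by least squares, and call the slopes $\hat\rho_j$. Let $\hat\nu_n$ be the empirical law of $Z_{k+p}-\sum_j\hat\rho_jZ_{k+p-j}$, $k\in I_n$. Let $\hat F_n$ be the stationary law of the autoregression $(\hat\rho,\hat\nu_n)$, and let $L_n^*$ be its Lorenz curve.

**Theorem 3.** Assume A1–A3, with $c$ and $p$ as above. Suppose that income is $X_t\ge0$, that $b_F=\infty$, and that $EX_0^2<\infty$. Then almost surely $L_n^*$ is defined for large $n$, and

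$$\sup_{0\le u\le1}|L_n^*(u)-L(u)|=O\Big(\sqrt{\frac{\log\log n}{n}}\Big). \tag{2.2}$$

This is the rate stated in [2] for a trimmed curve under $a_G\le a_F$.

**Proof.** Write $\delta_n=\sqrt{\log\log n/n}$. The assumptions imply that $\varepsilon_t$ is nonnegative, unbounded and square integrable. By (1.2), $X_{t+1}\ge\kappa X_t$.

It follows that $Z_{k+1}\ge\kappa Z_k$. Indeed, if $Z_k=X_t$ and $X_{t+1}<c$, then $Z_{k+1}\ge c>\kappa Z_k$. A single very large innovation produces recorded ratios close to any given $\psi_{j+1}/\psi_j$. By ergodicity, $\hat\kappa_n\downarrow\kappa$ almost surely. So $h_n$ is eventually equal to an integer $h\ge c\kappa^{-p}$, and it suffices to treat each such $h$ as fixed.

If $Z_k=X_t\ge h$, then $(Z_k,\dots,Z_{k+p})=(X_t,\dots,X_{t+p})$. Put $\xi_t=(1,X_{t+p-1},\dots,X_t)'$. The matrix $E[\xi_t\xi_t';X_t\ge h]$ is nonsingular, because $X_t$ has no atoms and each later coordinate contains a new nondegenerate innovation. The vectors

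$$1\{X_t\ge h\}\,\xi_t\,(\varepsilon_{t+p}-E\varepsilon_0)$$

are stationary, ergodic, square integrable martingale differences. The ergodic theorem and the law of the iterated logarithm for such sequences [18] give $\hat\rho-\rho=O(\delta_n)$. Thus the fitted model is eventually causal, and its impulse responses satisfy $\sum_j|\hat\psi_j-\psi_j|=O(\delta_n)$.

For laws with finite means, define

$$\|H-H'\|=\sup_x\Big|\int\min(y,x)\,d(H-H')(y)\Big|.$$

This distance is at most the Wasserstein distance $W_1$. It is homogeneous under positive scaling and subadditive over independent summands.

The innovations $\varepsilon_{t+p}$ with $X_t\ge h$ are selected predictably, so they are i.i.d. with law $\nu$. Let $\nu_n$ be the empirical law of those used in the regression, whose number is asymptotically proportional to $n$. The functions $y\mapsto\min(y,x)$, $x\ge0$, form a totally ordered class on $[0,\infty)$ with square integrable envelope $y$, and hence a Donsker class. The law of the iterated logarithm for Donsker classes with square integrable envelopes [6] gives $\|\nu_n-\nu\|=O(\delta_n)$. Also $W_1(\hat\nu_n,\nu_n)=O(\delta_n)$, by the bound on $\hat\rho-\rho$ and the ergodic theorem. Therefore

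$$\|\hat F_n-F\|\le\sum_j|\hat\psi_j-\psi_j|\int|y|\,d\hat\nu_n+\Big(\sum_j\psi_j\Big)\|\hat\nu_n-\nu\|=O(\delta_n).$$

Finally,

$$\int_0^uQ(s)\,ds=\sup_x\Big\{\int\min(y,x)\,dF(y)-(1-u)x\Big\}.$$

The integrated quantile functions of $\hat F_n$ and $F$ thus differ by $O(\delta_n)$, uniformly on $[0,1]$. Dividing by the means proves (2.2). □

## Appendix

We compare two models, marking the second by a tilde, and suppose that $Z^{(q)}$ and $\tilde Z^{(\tilde q)}$ have the same law. Adding zero coefficients, we give them the same order $p$. By symmetry we may assume $r=\tilde q/q\le1$. The endpoint $b=b_F$ is the right endpoint of the law of $Z_0$, so it is common to both models.

**Lemma 1.** $Z$ and $\tilde Z^{(r)}$ have the same law.

**Proof.** For any stationary sequence $U$ and bounded measurable $f$,

$$Ef(U^{(t)}_0,\dots,U^{(t)}_m)=\sum_{0<i_1<\dots<i_m}t^m(1-t)^{i_m-m}\,Ef(U_0,U_{i_1},\dots,U_{i_m}).$$

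The right side is analytic for $|1-t|<1$. Thinning both sequences further shows that $Z^{(t)}$ and $(\tilde Z^{(r)})^{(t)}$ have the same law for $0<t\le q$. By analytic continuation this also holds at $t=1$. □

**Lemma 2.** If $b=\infty$, then $r=1$, $A=\tilde A$ and $\nu=\tilde\nu$.

**Proof.** Let $P_x=P(\cdot\mid X_0>x)$, and let $x\to\infty$. Fix $n\ge1$. By (1.2), the three variables

$$X_0,\qquad X_n-\kappa^nX_0,\qquad C\omega^nX_0-X_n+\sum_{j<n}\psi_j\varepsilon_{n-j}$$

are linear forms in the innovations with nonnegative coefficients. They are therefore associated [7], and conditioning on $X_0>x$ can only make the last two stochastically larger. Since $\varepsilon_1,\dots,\varepsilon_n$ are independent of $X_0$, we obtain under $P_x$

$$\kappa^nX_0-O_P(1)\le X_n\le C\omega^nX_0+O_P(1). \tag{3.1}$$

In particular, $(Z_0,\dots,Z_n)=(X_0,\dots,X_n)$ with $P_x$-probability tending to one. The same statements hold in the second model.

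By (3.1), $P_x(Z_1<\kappa Z_0/2)\to0$. Suppose that $r<1$, and choose $n$ with $\tilde C\tilde\omega^n<\kappa/4$. The term following $\tilde Z_0$ in $\tilde Z^{(r)}$ is $\tilde Z_n$ with probability $r(1-r)^{n-1}$, independently of $\tilde Z$. By (3.1), $\tilde Z_n<\kappa\tilde Z_0/2$ with conditional probability tending to one. This contradicts Lemma 1, so $r=1$.

It follows that the conditional laws of $(X_0,\dots,X_{p+1})$ in the two models differ by $o(1)$ in total variation. Put $D=\sum_j(\rho_j-\tilde\rho_j)X_{p+1-j}$. The statistic $X_{p+1}-\sum_j\tilde\rho_jX_{p+1-j}$ equals $\varepsilon_{p+1}+D$ in the first model, and is an innovation in the second. The characteristic functions $\varphi,\tilde\varphi$ of $\nu,\tilde\nu$ thus satisfy

$$\tilde\varphi(t)=\varphi(t)\,E_xe^{itD}+o(1). \tag{3.2}$$

Hence $|\tilde\varphi|\le|\varphi|$, and by symmetry $|\tilde\varphi|=|\varphi|$.

Suppose that $j$ is the first index with $\zeta=\rho_j-\tilde\rho_j\ne0$. Then $D$ is $\zeta\varepsilon_{p+1-j}$ plus a function of earlier innovations, and $p+1-j\ge1$. So (3.2) gives $|\varphi(t)|\le|\varphi(t)|\,|\varphi(\zeta t)|$. This is impossible for small $t\ne0$, because $\nu$ is nondegenerate. Therefore $A=\tilde A$ and $D=0$, and (3.2) gives $\nu=\tilde\nu$. □

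From now on, $b<\infty$. The right endpoint of $\nu$ is then $bA(1)$. Put

$$\eta_t=bA(1)-\varepsilon_t,\qquad Y_t=b-X_t,\qquad W_k=b-Z_k,\qquad d=b-c>0.$$

Then $\eta_t\ge0$, its support contains 0, and

$$Y_t=\sum_{j=1}^p\rho_jY_{t-j}+\eta_t=\sum_{j\ge0}\psi_j\eta_{t-j}.$$

The sequence $W$ lists the values $Y_t\le d$. Write $\beta=P(Y_0\le d)$.

If $e$ belongs to the support of $\eta_0$, then for all $j,n\ge0$,

$$e\,(\psi_j,\dots,\psi_{j+n})\ \text{ belongs to the support of }\ (Y_0,\dots,Y_n). \tag{3.3}$$

To see this, take $\eta_{-j}$ close to $e$ and the other innovations in a long finite window close to 0. The independent contribution of the remote past is small with positive probability. By nondegeneracy we can choose $e>0$.

**Lemma 3.** If $b<\infty$, then $r=1$ and $A=\tilde A$.

**Proof.** By (1.2), $Y_t\ge\kappa Y_{t-1}$. If $W_0\le\kappa d$, then $Y_{-1}\le d$, so $W_{-1}=Y_{-1}$. If $W_0>\kappa d$, then $W_0>\kappa W_{-1}$ trivially. Thus $W_0\ge\kappa W_{-1}$ almost surely.

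Suppose that $r<1$, and choose $n$ with $\tilde C\tilde\omega^n<\kappa$. Apply (3.3) to the second model, with $e>0$ and $j$ large. With positive probability, $\tilde Y_0,\dots,\tilde Y_n$ are all less than $d$ and $\tilde Y_n<\kappa\tilde Y_0$. Thinning makes $\tilde Y_0$ and $\tilde Y_n$ consecutive with positive probability. This contradicts Lemma 1, so $r=1$.

Put $d_0=\min(\kappa,\tilde\kappa)^pd$. In both models,

$$(W_{-p},\dots,W_0)=(Y_{-p},\dots,Y_0)\quad\text{on }\{W_0\le d_0\}. \tag{3.4}$$

The supports of $(Y_{-p},\dots,Y_0)$ in the two models therefore have the same intersection $\Sigma$ with $\{y_0<d_0\}$.

Let $y\in\Sigma$. Since $\eta_0\ge0$, we have $\sum_j\rho_jy_{-j}\le y_0$. Since $\eta_0$ is independent of the past and has 0 in its support, replacing $y_0$ by $\sum_j\rho_jy_{-j}$ gives another point of $\Sigma$. Apply the inequality of the second model to this point. It gives $\sum_j\tilde\rho_jy_{-j}\le\sum_j\rho_jy_{-j}$. By symmetry, the two sums are equal on $\Sigma$.

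By (3.3), $\Sigma$ contains $e(\psi_{n-p},\dots,\psi_n)$ for some $e>0$ and all large $n$. Consequently

$$\sum_j\tilde\rho_j\psi_{n-j}=\sum_j\rho_j\psi_{n-j}=\psi_n$$

for all large $n$. This means that $\tilde A/A$ is a polynomial. By symmetry so is $A/\tilde A$. Since $A(0)=\tilde A(0)=1$, we get $A=\tilde A$. □

The two models now share $\psi_j$, $\lambda$ and the law of $W$. It remains to recover the law of $\eta_0$.

For $x\in\mathbb R^p$, let $R_n(x)$, $n\ge1$, solve $R_n=\sum_j\rho_jR_{n-j}$ with initial values $(R_{1-p},\dots,R_0)=x$. For $x=(Y_{1-p},\dots,Y_0)$ we have

$$Y_n=R_n(x)+V_n,\qquad R_n(x)=\sum_{i\ge0}\psi_{n+i}\eta_{-i},\qquad V_n=\sum_{j<n}\psi_j\eta_{n-j}.$$

By (1.2) and dominated convergence, almost surely $R_n(x)>0$ for all $n$, and

$$\ell(x):=\lim_{n\to\infty}\frac{R_n(x)}{\psi_n}=\sum_{i\ge0}\lambda^i\eta_{-i}\in(0,\infty). \tag{3.5}$$

Call $x$ *regular* if all $R_n(x)$ are positive and $\lim R_n(x)/\psi_n$ exists in $(0,\infty)$. This notion and the function $\ell$ depend only on $A$.

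Let $S=(W_{1-p},\dots,W_0)$, and let $\mathsf m$ be the law of $S$ restricted to $\{W_0\le d_0\}$. This nonzero measure is common to the two models. By (3.4) and (3.5), $\mathsf m$-almost every $x$ is regular, and the image of $\mathsf m$ under $\ell$ has no atoms.

For regular $x,x'$ and Lipschitz $f$ on $[0,\infty)$, define the absolutely convergent series

$$D_f(x,x')=\sum_{n\ge1}E\big[f(R_n(x)+V_n)-f(R_n(x')+V_n)\big].$$

This is a sum over the unobserved dates. The next lemma shows that, for suitable $f$, it can nevertheless be found from the data.

**Lemma 4.** Let $f$ be Lipschitz, vanish on $[d,\infty)$, and satisfy $Ef(W_0)=0$. Then $D_f=\tilde D_f$ almost everywhere with respect to $\mathsf m\otimes\mathsf m$.

**Proof.** We use Gordin's martingale decomposition [10]. Note that $Ef(Y_0)=\beta Ef(W_0)=0$. Let $\mathcal F_t=\sigma(\eta_i,\ i\le t)$, and put

$$u_t=\sum_{n\ge1}E[f(Y_{t+n})\mid\mathcal F_t].$$

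The $n$th term has $L^1$ norm at most $2\,\mathrm{Lip}(f)\,E\eta_0\sum_{j\ge n}\psi_j$, so the series converges absolutely in $L^1$. The variables $M_t=f(Y_t)+u_t-u_{t-1}$ are stationary integrable martingale differences.

Write $E^\circ$ for expectation given $Y_0\le d$, and $\tau_k$ for the date of $W_k$. By (1.3), $E^\circ\sum_{t=1}^{\tau_N}|M_t|<\infty$, which justifies optional stopping at $\tau_N$. Since $f$ vanishes at all unrecorded values,

$$E^\circ\Big[\sum_{k=1}^Nf(W_k)\,\Big|\,\mathcal F_0\Big]=u_0-E^\circ[u_{\tau_N}\mid\mathcal F_0].$$

The sequence $(u_{\tau_N})$ is stationary, ergodic and integrable under $E^\circ$. Averaging over $N$ and conditioning on $S$, we obtain

$$\frac1J\sum_{N=1}^JE^\circ\Big[\sum_{k=1}^Nf(W_k)\,\Big|\,S\Big]\ \longrightarrow\ E^\circ[u_0\mid S]-E^\circ u_0\quad\text{in }L^1. \tag{3.6}$$

The left side depends only on the law of $W$. On $\{W_0\le d_0\}$, (3.4) shows that $u_0=U(S)$, where $U(x)=\sum_nEf(R_n(x)+V_n)$. Hence $U-\tilde U$ is constant $\mathsf m$-almost everywhere. Since $D_f(x,x')=U(x)-U(x')$, the lemma follows. □

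Let $\chi$ equal 1 on $[0,d/2]$, vanish on $[d,\infty)$, and be linear in between. Put

$$f_s(y)=\chi(y)e^{-sy},\qquad\Lambda(v)=Ee^{-v\eta_0},\qquad\Pi(v)=\prod_{i\ge0}\Lambda(\lambda^iv).$$

If a variable $\xi\ge0$ has 0 in its support, then for every $\delta>0$,

$$Ee^{-v\xi}\ge P(\xi\le\delta)\,e^{-\delta v},\qquad P(\xi\le\delta)>0. \tag{3.7}$$

This applies to $Y_0$, and to the series in (3.5), whose Laplace transform is $\Pi$.

**Lemma 5.** Let $x,x'$ be regular, let $\sigma>0$, and put $s=\sigma/\psi_m$. As $m\to\infty$,

$$\frac{D_{f_s}(x,x')}{Ef_s(Y_0)}\ \longrightarrow\ \sum_{k\in\mathbb Z}\frac{e^{-\sigma\lambda^k\ell(x)}-e^{-\sigma\lambda^k\ell(x')}}{\Pi(\sigma\lambda^k)}. \tag{3.8}$$

**Proof.** The function $(1-\chi(y))e^{-sy}$ is bounded by $e^{-sd/2}$ and has Lipschitz constant at most $(s+2/d)e^{-sd/2}$. By (3.7), $Ee^{-sY_0}$ is at least a positive multiple of $e^{-sd/4}$. Also $\sum_n|R_n(x)-R_n(x')|<\infty$. Replacing $f_s(y)$ by $e^{-sy}$ therefore changes the left side of (3.8) only by a factor $1+o(1)$ and an additive term $o(1)$.

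We have $Ee^{-sV_n}=\prod_{j<n}\Lambda(s\psi_j)$ and $Ee^{-sY_0}=\prod_{j\ge0}\Lambda(s\psi_j)$. After the replacement, the ratio is thus

$$\sum_{n\ge1}\frac{e^{-sR_n(x)}-e^{-sR_n(x')}}{\prod_{j\ge n}\Lambda(s\psi_j)}. \tag{3.9}$$

Write $n=m+k$. For fixed $k$, we have $s\psi_n\to\sigma\lambda^k$. By regularity and (3.5), the $n$th term of (3.9) tends to the $k$th term of (3.8).

It remains to dominate the terms. Put $v=s\psi_n$. By regularity, $R_n(x)/\psi_n$ and $R_n(x')/\psi_n$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. The numerator is therefore at most $c_2ve^{-c_1v}$ in absolute value. By (1.2), the denominator is at least $Ee^{-v\xi}$, where $\xi=C\sum_i\omega^i\eta_{-i}$. By (3.7), this is at least a positive multiple of $e^{-c_1v/2}$.

Each term is consequently bounded by a constant times $\min(v,1/v)$. By (1.2), $v\le\sigma C\omega^k$ for $k\ge0$, and $v\ge\sigma\omega^k/C$ for $k<0$. So the terms are $O(\omega^{|k|})$, uniformly in $m$, and dominated convergence applies. □

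**Proof of Theorem 1.** (i) By Lemmas 2 and 3, it remains to prove $\nu=\tilde\nu$ when $b<\infty$.

Fix $\sigma>0$, and choose $\sigma'>0$ such that the grids $\Gamma=\{\sigma\lambda^k:k\in\mathbb Z\}$ and $\Gamma'=\{\sigma'\lambda^k:k\in\mathbb Z\}$ are disjoint. The number

$$w_s=Ef_s(W_0)=\beta^{-1}Ef_s(Y_0)$$

is positive and is the same in both models. For each $m$, Lemma 4 applies to

$$f=\frac{f_s}{w_s}-\frac{f_{s'}}{w_{s'}},\qquad s=\frac{\sigma}{\psi_m},\quad s'=\frac{\sigma'}{\psi_m}.$$

Discard the countably many exceptional sets, let $m\to\infty$, and use Lemma 5 in each model. For $\mathsf m\otimes\mathsf m$-almost all $(x,x')$ we obtain

$$\sum_{v\in\Gamma\cup\Gamma'}\alpha(v)\big(e^{-v\ell(x)}-e^{-v\ell(x')}\big)=0,\qquad\alpha(v)=\pm\Big(\frac{\beta}{\Pi(v)}-\frac{\tilde\beta}{\tilde\Pi(v)}\Big), \tag{3.10}$$

with the plus sign on $\Gamma$ and the minus sign on $\Gamma'$.

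Fix a regular $x'$ for which (3.10) holds for $\mathsf m$-almost all $x$. By (3.7), $\alpha(v)=O(e^{\delta v})$ for every $\delta>0$. The series

$$H(z)=\sum_{v\in\Gamma\cup\Gamma'}\alpha(v)\big(e^{-vz}-e^{-v\ell(x')}\big)$$

therefore converges locally uniformly, and is analytic, in $\operatorname{Re}z>0$. Since the image of $\mathsf m$ under $\ell$ has no atoms, $H$ has uncountably many zeros in $(0,\infty)$. Hence $H\equiv0$.

Differentiating gives $\sum_v\alpha(v)ve^{-vz}=0$ for all $z>0$. The finite signed measure with mass $\alpha(v)ve^{-v}$ at each $v\in\Gamma\cup\Gamma'$ thus has zero Laplace transform, so $\alpha\equiv0$. In particular,

$$\beta\,\tilde\Pi(\sigma\lambda^k)=\tilde\beta\,\Pi(\sigma\lambda^k),\qquad k\in\mathbb Z.$$

Letting $k\to\infty$ gives $\beta=\tilde\beta$. Taking $k=0$ then gives $\Pi(\sigma)=\tilde\Pi(\sigma)$, and $\sigma>0$ was arbitrary. Finally, $\Lambda(v)=\Pi(v)/\Pi(\lambda v)$, so $\eta_0$ and $\tilde\eta_0$ have the same law. Since $\varepsilon_0=bA(1)-\eta_0$, we conclude that $\nu=\tilde\nu$.

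(ii) In the stationary version of the recorded sequence, a pair satisfies $T\le t\le X$ with probability

$$\gamma^{-1}G(t)\,(1-F(t)). \tag{3.11}$$

Since $\gamma>0$ and $F$ is continuous, this is positive at some $t=c$. The recorded sequence then determines the law of $Z^{(G(c))}$. By (i), it determines $A$, $\nu$ and $G(c)$, and hence $F$. Formula (3.11) at $t=c$ gives $\gamma$, and at any $t<b_F$ it gives $G(t)$. □
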